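# Point-Dependent Nuggets of Optimal Accuracy for Gradient-Enhanced Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariance matrix of a gradient-enhanced Gaussian process usually has to be regularized before it can be factorized, and this costs accuracy. For the Gaussian kernel with $n_x$ points in $d$ dimensions, Marchildon and Zingg proved that a diagonal preconditioner and a nugget of order $n_x\sqrt d/\kappa_{\max}$ keep the condition number below a threshold $\kappa_{\max}$. The linear loss of accuracy with $n_x$ cannot be avoided by any nugget that is shared by all observations. In this paper it is removed by giving each observation its own nugget and scaling. The preconditioner remains diagonal, the condition number remains below $\kappa_{\max}$ for all points and hyperparameters, and every nugget is smaller than that of Marchildon and Zingg. For fixed $d$, the posterior variance of every observed value and derivative is at most of order
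$$\frac{1}{\kappa_{\max}}\min\left\{n_x,\left(\frac{\ln\kappa_{\max}}{\ln\ln\kappa_{\max}}\right)^{d}\right\}.$$
A matching worst-case lower bound is proven for all combinations of diagonal preconditioning, diagonal regularization, and removal of data. The same method attains the optimal rate for Matérn kernels. It requires $\lceil\log_2 n_x\rceil+1$ Cholesky decompositions, each of a matrix whose condition number is at most $\kappa_{\max}$.

**Mathematics Subject Classification:** 15A12, 60G15, 62K05, 65F35

## 1 Introduction

Surrogates are used in optimization and uncertainty quantification when each evaluation of a function is costly. A Gaussian process (GP) is a common choice since it supplies both a prediction and a variance [13]. When gradients are available, each evaluation point contributes $d+1$ observations instead of one [7]. The price is a covariance matrix that becomes nearly singular as points approach one another or as the length scales grow. This conflict between accuracy and conditioning is well known in kernel interpolation [14].

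One remedy is to thin the data. Dalbey [4] discards the least informative points with a pivoted Cholesky decomposition. For gradient-free GPs, Terenin et al. [16] obtain condition numbers that do not grow with the number of points by keeping inducing points separated. A second remedy is to add a nugget that is proportional to the largest eigenvalue of the kernel matrix [12].

For gradient-enhanced GPs, Marchildon and Zingg combined a nugget first with a rescaling of the data [9] and then with a diagonal preconditioner [10]. The main result of [10] is that, for the Gaussian kernel, a nugget of order $n_x\sqrt d/\kappa_{\max}$ bounds the condition number by $\kappa_{\max}$ for all points and hyperparameters. For other kernels their nugget has order $n_xd/\kappa_{\max}$. More recent work computes the nugget from the row sums of the matrix at hand [11, 8]. These rules add the same nugget to every normalized observation. A dense cluster of points therefore degrades the surrogate everywhere, even at points far from the cluster. A sharper eigenvalue estimate cannot prevent this.

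The method presented here selects a separate nugget and scale for each observation. It keeps all of the data and retains the guarantee of [10] with smaller nuggets. In addition, its accuracy at the data has a bound that is independent of the number of points. We prove that no diagonal method has a better worst-case rate.

The construction draws on optimal experimental design. That suitable weights bound all prediction variances by a dimension is the theorem of Kiefer and Wolfowitz [6]. Regularized kernel versions and the associated effective dimension are studied in [2, 5]. Our iteration modifies the multiplicative algorithm of Titterington [17], and its averaging and telescoping argument is due to Cohen, Cousins, Lee, and Yang [3]. In design problems the sum of the weights is constrained. Here the constraint is on a condition number, which calls for a local analysis that is uniform in the hyperparameters and for a different kind of lower bound.

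Sections 2 and 3 introduce the notation and the measure of accuracy. The weighted covariance matrix is defined in Section 4, and the upper and lower bounds are given in Section 5. Section 6 covers the implementation. Other kernels and clustered points are treated in Section 7, and Section 8 concludes.

## 2 Notation

Matrices are written in sans-serif font and vectors in bold. The rows of $\mathsf X$ are the evaluation points $\boldsymbol x_1,\dots,\boldsymbol x_{n_x}\in\mathbb R^d$, which need not be distinct, and $\boldsymbol e_j$ is the $j$-th coordinate vector. We assume $n_x\ge2$ and $\kappa_{\max}>1$ throughout.

An *observation* is a pair $a=(i,j)$ with $1\le i\le n_x$ and $0\le j\le d$. It refers to $\partial_jf(\boldsymbol x_i)$, where $\partial_0f=f$.

The $\ell_2$ condition number is $\kappa(\cdot)$, and $\mathsf A\preceq\mathsf B$ means that $\mathsf B-\mathsf A$ is positive semidefinite. The symbol $\|\cdot\|$ denotes the Euclidean, Hilbert space, or operator norm. Finally, $\phi\otimes\phi$ is the operator $f\mapsto\langle f,\phi\rangle\phi$.

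## 3 Gaussian process

### 3.1 Gradient-enhanced kernel matrix

We consider stationary kernels $k(\tilde{\boldsymbol x}-\tilde{\boldsymbol y})$, where $\tilde x_j=\gamma_jx_j$ and $\gamma_j>0$. The kernel is called *normalized* if $k$ is real, positive definite, and twice continuously differentiable, with $k(\boldsymbol 0)=1$ and Hessian $-\mathsf I$ at the origin. The Gaussian kernel $k(\boldsymbol r)=e^{-\|\boldsymbol r\|^2/2}$ is normalized, as are the Matérn $\frac52$ and rational quadratic kernels in the form used in [10]. We take the prior mean to be zero and the prior variance to be one.

Let $\mathsf K_\nabla$ be the covariance matrix of the $n_x(d+1)$ observations. Following [10], define
$$\tilde{\mathsf K}_\nabla=\mathsf P^{-1}\mathsf K_\nabla\mathsf P^{-1},\tag{1}$$
where $\mathsf P$ is diagonal, with entry $1$ for a function value and $\gamma_j$ for a derivative in direction $j$. This is the covariance matrix of the values and of the derivatives with respect to $\tilde{\boldsymbol x}$. From now on we work in these coordinates and omit the tilde on the points. A statement about all $\mathsf X$ then covers all $\boldsymbol\gamma>0$.

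Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and let $\phi_{\boldsymbol x,j}\in\mathcal H$ represent the functional $f\mapsto\partial_jf(\boldsymbol x)$ [18]. For $a=(i,j)$ we write $\phi_a=\phi_{\boldsymbol x_i,j}$. The matrix $\tilde{\mathsf K}_\nabla$ is the Gram matrix of the $\phi_a$. By the normalization, $\phi_{\boldsymbol x,0},\dots,\phi_{\boldsymbol x,d}$ are orthonormal for each $\boldsymbol x$.

For the Gaussian kernel an orthonormal basis of $\mathcal H$ is [15]
$$\varphi_{\boldsymbol\alpha}(\boldsymbol x)=\frac{\boldsymbol x^{\boldsymbol\alpha}}{\sqrt{\boldsymbol\alpha!}}\,e^{-\|\boldsymbol x\|^2/2},\qquad\boldsymbol\alpha\in\{0,1,2,\dots\}^d.\tag{2}$$
In particular, the norm of a product $f_1(x_1)\cdots f_d(x_d)$ is the product of the one-dimensional norms.

### 3.2 Posterior variance and effective nugget

**Definition 1.** A *diagonal method* assigns a nugget $\eta_a\in[0,\infty]$ to each observation, where $\eta_a=\infty$ means that the observation is discarded. Let $\mathsf A$ be the restriction of $\tilde{\mathsf K}_\nabla+\operatorname{diag}(\boldsymbol\eta)$ to the retained observations. The method is *admissible* if $\kappa(\mathsf S\mathsf A\mathsf S)\le\kappa_{\max}$ for some positive diagonal matrix $\mathsf S$.

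The nuggets and the preconditioner may depend on $\mathsf X$ and $\boldsymbol\gamma$ in any way. Taking $\mathsf D$ proportional to $\mathsf S^{-2}$ shows that a method is admissible if and only if there is a positive diagonal matrix $\mathsf D$ with
$$\mathsf A\preceq\mathsf D\preceq\kappa_{\max}\mathsf A.\tag{3}$$

The posterior variance of the functional represented by $\psi\in\mathcal H$ is
$$\sigma^2(\psi)=\|\psi\|^2-\boldsymbol k_\psi^\top\mathsf A^{-1}\boldsymbol k_\psi=\min_{\boldsymbol c}\Big\{\Big\|\psi-\sum_ac_a\phi_a\Big\|^2+\sum_a\eta_ac_a^2\Big\}.\tag{4}$$
Here $(\boldsymbol k_\psi)_a=\langle\psi,\phi_a\rangle$ and the sums are over the retained observations. The choice $\psi=\phi_{\boldsymbol x,0}$ gives the variance of the surrogate at $\boldsymbol x$.

An unregularized GP has zero variance at every observation. We measure the accuracy lost to regularization by the *effective nugget*
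$$\eta_{\rm eff}=\max_a\sigma^2(\phi_a),\tag{5}$$
where the maximum includes any discarded observations. The following lemma shows that $\eta_{\rm eff}$ controls the error both at and away from the data. A function $u\in\mathcal H$ is called *cardinal* for $a$ if $\langle u,\phi_a\rangle=1$ and $\langle u,\phi_{a'}\rangle=0$ for all $a'\ne a$.

**Lemma 1.** *For an admissible method the following hold.*

(a) *Lowering nuggets does not increase any posterior variance, and $\eta_{\rm eff}\le\max_a\eta_a$.*

(b) *If $\mu_f$ is the posterior mean for data from $f\in\mathcal H$, then $|\langle\psi,f-\mu_f\rangle|\le\sigma(\psi)\|f\|$.*

(c) *For every vector $\boldsymbol c$, $\ \sigma(\psi)\le\|\psi-\sum_ac_a\phi_a\|+\sqrt{\eta_{\rm eff}}\sum_a|c_a|$.*

(d) *If $u$ is cardinal for $a$, then $\sigma^2(\phi_a)\ge(\|u\|^2+1/\eta_a)^{-1}$.*

*Proof.* Part (a) is read from the minimum in Eq. (4). For the minimizing $\boldsymbol c$ we have $\langle\psi,\mu_f\rangle=\sum_ac_a\langle\phi_a,f\rangle$, so (b) follows from the Cauchy–Schwarz inequality. Eq. (4) expresses $\sigma(\psi)$ as the distance from $(\psi,\boldsymbol 0)$ to a linear subspace. Hence $\sigma$ is a seminorm with $\sigma(\psi)\le\|\psi\|$, which gives (c).

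For (d), take $\psi=\phi_a$. The inner product of $u$ with the residual in Eq. (4) is $1-c_a$. The expression being minimized is thus at least $(1-c_a)^2/\|u\|^2+\eta_ac_a^2$, where $c_a=0$ if $a$ is discarded. Minimizing over $c_a$ gives the claim. ∎

## 4 Weighted gradient-enhanced covariance matrix

It is convenient to work with positive weights $w_a=1/\eta_a$. Let $\mathsf W=\operatorname{diag}(\boldsymbol w)$ and use the diagonal preconditioner $\mathsf P_w=\mathsf P\mathsf W^{-1/2}$. The regularized and preconditioned covariance matrix is
$$\mathsf C(\boldsymbol w)=\mathsf P_w^{-1}\left(\mathsf K_\nabla+\mathsf P_w^2\right)\mathsf P_w^{-1}=\mathsf I+\mathsf W^{1/2}\tilde{\mathsf K}_\nabla\mathsf W^{1/2}.\tag{6}$$
Equal weights recover the method of [10], up to a scalar factor.

Define the operator $J(\boldsymbol w)=\sum_aw_a\,\phi_a\otimes\phi_a$, which is linear in $\boldsymbol w$. If $F\boldsymbol c=\sum_ac_a\sqrt{w_a}\,\phi_a$, then $J(\boldsymbol w)=FF^*$ and $\mathsf C(\boldsymbol w)=\mathsf I+F^*F$. It follows that
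$$\kappa(\mathsf C(\boldsymbol w))\le1+\|J(\boldsymbol w)\|,\qquad\|J(\boldsymbol w)\|=\lambda_{\max}\big(\mathsf W^{1/2}\tilde{\mathsf K}_\nabla\mathsf W^{1/2}\big).\tag{7}$$

Let $p_a(\boldsymbol w)$ denote the variance $\sigma^2(\phi_a)$ for these weights. The Woodbury identity gives
$$p_a(\boldsymbol w)=\big\langle\phi_a,(I+J(\boldsymbol w))^{-1}\phi_a\big\rangle,\qquad\ell_a(\boldsymbol w):=w_ap_a(\boldsymbol w)=1-\big(\mathsf C(\boldsymbol w)^{-1}\big)_{aa}.\tag{8}$$
The numbers $\ell_a\in(0,1)$ are ridge leverage scores [1]. A small score indicates that an observation is largely redundant.

## 5 Bounding the condition number and the effective nugget

### 5.1 Baseline method: a uniform nugget

Let $\lambda=\lambda_{\max}(\tilde{\mathsf K}_\nabla)$. By Eq. (7), any uniform nugget of at least $\lambda/(\kappa_{\max}-1)$ is admissible. For the Gaussian kernel, the nugget of [10] is
$$\eta_{\rm MZ}=\frac{1+(n_x-1)g_d}{\kappa_{\max}-1},\qquad g_d=\max_{s\ge0}\,(1+\sqrt d\,s)e^{-s^2/2}=\frac{1+\sqrt{1+4d}}2\,e^{-\frac{1+2d-\sqrt{1+4d}}{4d}}.\tag{9}$$

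The factor $g_d$, which grows like $\sqrt d$, can be removed by a standard observation. The operator $J(\boldsymbol 1)$ is a sum of $n_x$ orthogonal projections, so $\lambda\le n_x$ for every normalized kernel. The dependence on $n_x$, on the other hand, is inherent in the use of a uniform nugget.

**Proposition 1.** *For the Gaussian kernel and $n_x\ge3$, there is a set of points for which every admissible method with equal nuggets has*
$$\eta_{\rm eff}\ge\left(2+\frac{\kappa_{\max}-1}{n_x-1}\right)^{-1}.$$

*Proof.* Place $n_x-1$ points at the origin and one at $\boldsymbol y$, and let $\eta$ be the common nugget. If $\eta=\infty$ then $\eta_{\rm eff}=1$. Otherwise, restrict Eq. (3) to the function values at the origin, where $\mathsf A$ equals $\boldsymbol1\boldsymbol1^\top+\eta\mathsf I$. Averaging over permutations makes $\mathsf D$ a multiple of the identity, so $n_x-1+\eta\le\kappa_{\max}\eta$.

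As $\|\boldsymbol y\|\to\infty$, the Gram matrix for the two distinct locations tends to the identity. For large $\|\boldsymbol y\|$ the value at $\boldsymbol y$ therefore has a cardinal function with $\|u\|^2\le2$, and Lemma 1(d) applies. ∎

### 5.2 Weighting method

The new method starts from equal weights and moves part of the weight toward observations with large leverage. Let $n_t=\lceil\log_2n_x\rceil$. For $t=0,\dots,n_t-1$, set
$$\boldsymbol w^{(0)}=\frac{\kappa_{\max}-1}{\lambda}\boldsymbol1,\qquad\Lambda_t=\big\|J\big(\boldsymbol\ell(\boldsymbol w^{(t)})\big)\big\|,\qquad\boldsymbol w^{(t+1)}=\frac78\boldsymbol w^{(0)}+\frac{\kappa_{\max}-1}{8\Lambda_t}\,\boldsymbol\ell(\boldsymbol w^{(t)}).\tag{10}$$
The weights and nuggets used for the GP are
$$\bar{\boldsymbol w}=\frac1{n_t}\sum_{t=0}^{n_t-1}\boldsymbol w^{(t)},\qquad\eta_a=1/\bar w_a.\tag{11}$$

**Proposition 2.** *For every normalized kernel and every $\mathsf X$, the following hold.*

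(a) *If $\boldsymbol w$ is $\bar{\boldsymbol w}$ or one of the $\boldsymbol w^{(t)}$, then $\|J(\boldsymbol w)\|\le\kappa_{\max}-1$ and $\kappa(\mathsf C(\boldsymbol w))\le\kappa_{\max}$.*

(b) *Every nugget satisfies $\eta_a\le\dfrac{8\lambda}{7(\kappa_{\max}-1)}\le\dfrac{8n_x}{7(\kappa_{\max}-1)}$.*

(c) *With $\Lambda=\max_t\Lambda_t$, we have $\eta_{\rm eff}\le\dfrac{16\Lambda}{\kappa_{\max}-1}$.*

*Proof.* We have $\|J(\boldsymbol w^{(0)})\|=\kappa_{\max}-1$. The two terms of $\boldsymbol w^{(t+1)}$ give operators whose norms are $\frac78$ and $\frac18$ of this value. Part (a) follows from the triangle inequality and Eq. (7). Part (b) holds since $\bar w_a\ge\frac78w^{(0)}_a$.

For (c) we adapt the argument of [3]. By Eq. (8),
$$1/p_a(\boldsymbol w)=\min\big\{\langle f,(I+J(\boldsymbol w))f\rangle:\langle f,\phi_a\rangle=1\big\}.$$
This is a minimum of affine functions of $\boldsymbol w$ and is therefore concave. Together with the inequality of arithmetic and geometric means, this gives
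$$p_a(\bar{\boldsymbol w})\le\prod_{t=0}^{n_t-1}p_a(\boldsymbol w^{(t)})^{1/n_t}.$$
From Eq. (10),
$$p_a(\boldsymbol w^{(t)})=\frac{\ell_a(\boldsymbol w^{(t)})}{w_a^{(t)}}\le\frac{8\Lambda}{\kappa_{\max}-1}\,\frac{w_a^{(t+1)}}{w_a^{(t)}}.$$
The ratios telescope to $w_a^{(n_t)}/w_a^{(0)}$. Since $\|\phi_a\|=1$, part (a) gives $w_a^{(n_t)}\le\kappa_{\max}-1$. The telescoped ratio is thus at most $\lambda\le n_x\le2^{n_t}$, which proves (c). ∎

Part (b) also shows that no nugget exceeds the eigenvalue-based or row-sum nuggets by more than a factor of $8/7$, since their numerators are at least $\lambda$.

### 5.3 A bound that is independent of $n_x$

It remains to bound $\Lambda$. The first lemma limits the total leverage of a group of observations, regardless of how many it contains. The second combines the groups.

**Lemma 2.** *Let $\mathcal S$ be a set of observations, and let $V\subset\mathcal H$ be a subspace of dimension $n_V$ with $\operatorname{dist}(\phi_a,V)^2\le\delta$ for all $a\in\mathcal S$. Then*
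$$\sum_{a\in\mathcal S}\ell_a(\boldsymbol w)\le n_V+\delta\sum_{a\in\mathcal S}w_a.$$
*If $\delta=1/\kappa_{\max}$ and $\|J(\boldsymbol w)\|\le\kappa_{\max}-1$, the right-hand side is at most $2n_V$.*

*Proof.* Let $J_{\mathcal S}=\sum_{a\in\mathcal S}w_a\phi_a\otimes\phi_a$ and $w_{\mathcal S}=\sum_{a\in\mathcal S}w_a=\operatorname{tr}J_{\mathcal S}$. Since $J_{\mathcal S}\preceq J(\boldsymbol w)$, Eq. (8) gives
$$\sum_{a\in\mathcal S}\ell_a\le\operatorname{tr}E,\qquad E=J_{\mathcal S}(I+J_{\mathcal S})^{-1}.$$
We split the trace over $V$ and $V^\perp$. The first part is at most $n_V$ because $E\preceq I$. The second is at most $\delta w_{\mathcal S}$ because $E\preceq J_{\mathcal S}$.

Under the additional assumptions, the same splitting applied to $J_{\mathcal S}$ gives $w_{\mathcal S}\le n_V(\kappa_{\max}-1)+w_{\mathcal S}/\kappa_{\max}$. Hence $w_{\mathcal S}\le n_V\kappa_{\max}$. ∎

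**Lemma 3.** *Partition the observations into groups, each with total leverage at most $\ell_*$. Suppose that every Gram matrix formed by selecting one observation from each group has absolute row sums at most $R$. Then $\|J(\boldsymbol\ell)\|\le\ell_*R$.*

*Proof.* Given $f$ with $\|f\|=1$, select in each group an observation that maximizes $\langle f,\phi_a\rangle^2$. Then
$$\langle f,J(\boldsymbol\ell)f\rangle\le\ell_*\sum_{a\text{ selected}}\langle f,\phi_a\rangle^2.$$
The last sum is at most the largest eigenvalue of the selected Gram matrix, which is at most $R$ by the Gershgorin circle theorem. ∎

For the Gaussian kernel the groups will be cubes of side 2. Let $m$ be the smallest integer with
$$m\ge d\quad\text{and}\quad m\ln(m/d)-m+d\ge\ln\kappa_{\max}.\tag{12}$$
For fixed $d$ we have $m\sim\ln\kappa_{\max}/\ln\ln\kappa_{\max}$ as $\kappa_{\max}\to\infty$.

**Lemma 4.** *For the Gaussian kernel and any translate $Q$ of $[-1,1]^d$, there is a subspace $V$ of dimension $\binom{m+d+1}{d}$ with $\operatorname{dist}(\phi_{\boldsymbol x,j},V)^2\le1/\kappa_{\max}$ for all $\boldsymbol x\in Q$ and $0\le j\le d$.*

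*Proof.* By stationarity we may take $Q=[-1,1]^d$. Let $V$ be spanned by the functions in Eq. (2) with $|\boldsymbol\alpha|\le m+1$. For $t\ge1$,
$$\sum_{\boldsymbol\alpha}t^{|\boldsymbol\alpha|}\varphi_{\boldsymbol\alpha}(\boldsymbol x)\varphi_{\boldsymbol\alpha}(\boldsymbol y)=\exp\left(t\,\boldsymbol x^\top\boldsymbol y-\tfrac12\|\boldsymbol x\|^2-\tfrac12\|\boldsymbol y\|^2\right).$$
At $\boldsymbol y=\boldsymbol x$ this equals $e^{(t-1)\|\boldsymbol x\|^2}$, and its mixed derivative in $x_j$ and $y_j$ equals $\big(t+(t-1)^2x_j^2\big)e^{(t-1)\|\boldsymbol x\|^2}$. Both are at most $t^2e^{(t-1)d}$ on $Q$. Therefore
$$\operatorname{dist}(\phi_{\boldsymbol x,j},V)^2=\sum_{|\boldsymbol\alpha|\ge m+2}\big(\partial_j\varphi_{\boldsymbol\alpha}(\boldsymbol x)\big)^2\le t^{-m}e^{(t-1)d}.$$
Take $t=m/d$ and use Eq. (12). ∎

**Theorem 1.** *Consider the Gaussian kernel. For every $\mathsf X$ and every $\boldsymbol\gamma>0$, the weights from Eq. (11) have the following properties.*

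(a) *$\kappa(\mathsf C(\bar{\boldsymbol w}))\le\kappa_{\max}$.*

(b) *Every nugget is strictly smaller than $\eta_{\rm MZ}$. Hence no posterior variance is larger than with $\eta_{\rm MZ}$.*

(c) *With $m$ from Eq. (12),*
$$\eta_{\rm eff}\le\frac1{\kappa_{\max}-1}\min\left\{\frac87n_x,\ 32\cdot4^d\binom{m+d+1}d\right\}.\tag{13}$$

*Proof.* Part (a) is contained in Proposition 2. Taking $s=\frac12$ in Eq. (9) gives $g_d\ge\frac32e^{-1/8}>\frac97$. For $n_x\ge2$ we have $1+\frac97(n_x-1)\ge\frac87n_x$. Proposition 2(b) and Lemma 1(a) then give part (b) and the first bound in Eq. (13).

For the second bound, group the observations with a grid of half-open cubes of side 2, indexed by $\mathbb Z^d$. By Proposition 2(a) and Lemmas 2 and 4, each group has total leverage at most $2\binom{m+d+1}d$ at every iteration.

The correlation between observations at points that differ by $\boldsymbol r$ is a product over the coordinates $j$. The $j$-th factor is $e^{-r_j^2/2}$ multiplied by $1$, $\pm r_j$, or $1-r_j^2$. Its magnitude is always at most one. For $|r_j|\ge2$ it is at most $(r_j^2-1)e^{-r_j^2/2}$, which decreases with $|r_j|$ in this range. If the $j$-th indices of two cubes differ by $i+1$, then $|r_j|\ge2i$. Lemma 3 thus applies with
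$$R=\Big(3+2\sum_{i\ge1}(4i^2-1)e^{-2i^2}\Big)^d<3.83^d<4^d.$$
Consequently $\Lambda\le2\cdot4^d\binom{m+d+1}d$, and Proposition 2(c) gives the result. ∎

As an example, for $n_x=20$ and $d=40$ the numerator of $\eta_{\rm MZ}$ is about 86, while the first entry in Eq. (13) is below 23. For $\kappa_{\max}=10^{10}$ the second entry is 2048 when $d=1$ and 107520 when $d=2$, for any number of points. These constants are conservative, so the second entry is decisive only for large data sets in few dimensions. Proposition 2(c) provides a computable bound for the points at hand.

### 5.4 Optimality among diagonal methods

Let $\eta^*(n_x,d,\kappa_{\max})$ be the supremum, over all sets of at most $n_x$ points, of the infimum of $\eta_{\rm eff}$ over all admissible methods. Admissibility refers to the true condition number and not to the estimate in Eq. (7). Methods that interpolate a subset of the data without any nugget are therefore included.

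**Theorem 2.** *Consider the Gaussian kernel.*

(a) *If $q$ is a positive integer with $\kappa_{\max}\ge(16qd)^{37qd}$, then*
$$\eta^*\ge\frac{\min\{\lfloor n_x/2\rfloor,\,q^d\}}{20\,\kappa_{\max}}.$$

(b) *If $d\ge n_x$, then $\eta^*\ge2^{-21}\min\{1,\,n_x/(3\kappa_{\max})\}$ for every $\kappa_{\max}>1$.*

*Proof.* See Appendix A.1. ∎

Part (b) shows that the first entry in Eq. (13) has the correct order when $d\ge n_x$ and $\kappa_{\max}\ge n_x$. Part (a) settles the rate in every fixed dimension.

**Corollary 1.** *Let $L=\ln\kappa_{\max}/\ln\ln\kappa_{\max}$. There are absolute constants $c,C>0$ such that, for the Gaussian kernel, all $n_x\ge2$, and all $\kappa_{\max}$ above a threshold that depends only on $d$,*
$$\frac c{\kappa_{\max}}\min\left\{n_x,\Big(\frac{cL}d\Big)^d\right\}\le\eta^*\le\frac C{\kappa_{\max}}\min\left\{n_x,\Big(\frac{CL}d\Big)^d\right\}.\tag{14}$$
*The weighting method attains the upper bound.*

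*Proof.* For fixed $d$ we have $\binom{m+d+1}d\sim L^d/d!\le(eL/d)^d$. The largest $q$ allowed in Theorem 2(a) satisfies $q\sim L/(37d)$. ∎

## 6 Implementation

The operator $J$ is needed only in the analysis. By Eqs. (7) and (8), all quantities can be computed from $\tilde{\mathsf K}_\nabla$.

**Algorithm 1** (Cholesky decomposition with point-dependent nuggets)

1. Form $\tilde{\mathsf K}_\nabla$, compute $\lambda$, and set $\boldsymbol w^{(0)}$ with Eq. (10).
2. For $t=0,\dots,n_t-1$:
   - Factorize $\mathsf C(\boldsymbol w^{(t)})$ and obtain $\boldsymbol\ell$ from the diagonal of its inverse with Eq. (8).
   - Compute $\Lambda_t=\lambda_{\max}\big(\operatorname{diag}(\boldsymbol\ell)^{1/2}\tilde{\mathsf K}_\nabla\operatorname{diag}(\boldsymbol\ell)^{1/2}\big)$.
   - Set $\boldsymbol w^{(t+1)}$ with Eq. (10).
3. Form $\bar{\boldsymbol w}$ with Eq. (11) and factorize $\mathsf C(\bar{\boldsymbol w})=\tilde{\mathsf L}\tilde{\mathsf L}^\top$.
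4. Return $\mathsf L=\mathsf P_{\bar w}\tilde{\mathsf L}$, which satisfies $\mathsf L\mathsf L^\top=\mathsf K_\nabla+\mathsf P_{\bar w}^2$.

By Proposition 2(a), every matrix that is factorized has a condition number of at most $\kappa_{\max}$. The algorithm uses neither the cubes nor the smoothness of the kernel. Its cost is $\mathcal O(\log n_x)$ times that of one dense decomposition. The weights depend on $\boldsymbol\gamma$, so they must be recomputed when the hyperparameters change in order to retain the guarantees.

## 7 Further results

### 7.1 Other kernels

Proposition 2 holds for every normalized kernel. For the Matérn $\frac52$ and rational quadratic kernels it replaces the numerator $n_x(d+1)$ from [10] by $\frac87n_x$.

For Matérn kernels the optimal rate can again be identified. The normalized Matérn kernel of smoothness $\nu>1$ is the Fourier transform of the probability measure $\pi$ whose density is proportional to $(2\nu-2+\|\boldsymbol\omega\|^2)^{-\nu-d/2}$.

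**Theorem 3.** *Consider the Matérn kernel with $\nu>1$. For $n_x\ge\lfloor\nu\rfloor+1$ and $\kappa_{\max}$ above a threshold, $\eta^*$ is bounded above and below by positive constants times*
$$\frac1{\kappa_{\max}}\min\left\{n_x,\ \kappa_{\max}^{\,d/(d+2\nu-2)}\right\}.$$
*The threshold and the constants depend only on $d$ and $\nu$. Algorithm 1 attains the upper bound.*

*Proof.* See Appendix A.2. ∎

For the Matérn $\frac52$ kernel, the best guarantee that holds for any number of points thus has order $\kappa_{\max}^{-3/(d+3)}$.

### 7.2 Points generated by an optimizer

A converging optimizer places most of its points in a small region. In this situation $n_x$ can be replaced by a covering number, with a constant that is independent of the dimension.

**Proposition 3.** *Consider the Gaussian kernel with $\kappa_{\max}\ge d+1$. If the points are covered by $n_c$ balls of radius $(3\kappa_{\max})^{-1/2}$, then Algorithm 1 gives $\eta_{\rm eff}\le128\,n_c/(\kappa_{\max}-1)$.*

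*Proof.* Assign each point to one ball. For a point $\boldsymbol x$ in the ball with centre $\boldsymbol y$, set $\boldsymbol r=\boldsymbol x-\boldsymbol y$ and $r_0=0$. Then
$$\|\phi_{\boldsymbol x,j}-\phi_{\boldsymbol y,j}\|^2=2-2(1-r_j^2)e^{-\|\boldsymbol r\|^2/2}\le3\|\boldsymbol r\|^2\le1/\kappa_{\max}.$$
By Lemma 2 with $V=\operatorname{span}\{\phi_{\boldsymbol y,j}\}$, the observations of type $j$ in this ball have total leverage at most 2. For $\|f\|=1$, the contribution of the ball to $\langle f,J(\boldsymbol\ell)f\rangle$ is therefore at most
$$\sum_{j=0}^d2\left(2\langle f,\phi_{\boldsymbol y,j}\rangle^2+\frac2{\kappa_{\max}}\right)\le4+\frac{4(d+1)}{\kappa_{\max}}\le8.$$
Hence $\Lambda\le8n_c$, and Proposition 2(c) applies. ∎

For example, suppose the scaled iterates satisfy $\|\boldsymbol x_i-\boldsymbol x^*\|\le\theta^i$ with $0<\theta<1$. Then $n_c\le1+\ln(3\kappa_{\max})/(2\ln(1/\theta))$ for any number of iterations.

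## 8 Conclusions

With a uniform nugget, the accuracy that can be guaranteed at a fixed condition number deteriorates as data are added. Point-dependent nuggets put a limit on this loss while keeping the preconditioner diagonal. Table 1 compares the two approaches.

**Table 1.** Guarantees for the Gaussian kernel, with $L=\ln\kappa_{\max}/\ln\ln\kappa_{\max}$.

| | Uniform nugget [10] | Weighting method |
|---|---|---|
| Condition number at most $\kappa_{\max}$ for all $\mathsf X$ and $\boldsymbol\gamma$ | yes | yes |
| All data kept, collocated points allowed | yes | yes |
| Largest nugget | $\mathcal O(n_x\sqrt d/\kappa_{\max})$ | $\mathcal O(n_x/\kappa_{\max})$ |
| Effective nugget for fixed $d$ | $\mathcal O(n_x/\kappa_{\max})$ | $\mathcal O(\min\{n_x,L^d\}/\kappa_{\max})$ |
| Optimal rate for all $n_x$ | no | yes |
| Cholesky decompositions | $1$ | $\lceil\log_2n_x\rceil+1$ |

For the Gaussian and Matérn kernels in fixed dimension, the rate cannot be improved by any other choice of diagonal preconditioner, diagonal nuggets, or subset of the data. This optimality concerns the worst-case posterior variance at the observations. The constants have not been optimized, and Theorem 2(a) applies only for very large $\kappa_{\max}$. The performance of the method within a Bayesian optimizer has not been tested here.

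## Appendix A Proofs

The lower bounds use two facts about an admissible method.

First, suppose that $a$ has a cardinal function with $\|u\|^2\le1/\zeta$ and that $\eta_{\rm eff}\le\zeta/2$. Lemma 1(d) gives $2/\zeta\le1/\zeta+1/\eta_a$. The observation is therefore retained, and
$$\eta_a\le\zeta.\tag{15}$$

Second, let $\|f\|=1$ and $v_a=\langle f,\phi_a\rangle$. The Cauchy–Schwarz inequality gives $\boldsymbol v\boldsymbol v^\top\preceq\tilde{\mathsf K}_\nabla$. On the retained observations we thus have $\boldsymbol v\boldsymbol v^\top\preceq\mathsf D$, with $\mathsf D$ from Eq. (3). Equivalently,
$$\sum_{a\text{ retained}}\frac{\langle f,\phi_a\rangle^2}{\mathsf D_{aa}}\le1.\tag{16}$$

### A.1 Proof for Theorem 2

We begin with cardinal functions in one dimension.

**Lemma 5.** *Let $z=z_1,z_2,\dots,z_n$ be distinct nodes in $[0,1]$. Set $\Pi=\prod_{i>1}|z-z_i|^{-1}$ and $\delta=\min_{i>1}|z-z_i|$, with $\Pi=\delta=1$ if $n=1$. The one-dimensional space $\mathcal H$ contains functions $\xi,\xi_0,\xi_1$ that vanish with their first derivatives at $z_2,\dots,z_n$ and satisfy*
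$$\xi(z)=1,\qquad(\xi_0(z),\xi_0'(z))=(1,0),\qquad(\xi_1(z),\xi_1'(z))=(0,1),$$
$$\|\xi\|,\ \|\xi_1\|\le(8n)^n\Pi^2,\qquad\|\xi_0\|\le\frac{2n}\delta(8n)^n\Pi^2.$$

*Proof.* Take
$$\xi(x)=e^{(z^2-x^2)/2}\prod_{i>1}\frac{(x-z_i)^2}{(z-z_i)^2},\qquad\xi_1=(x-z)\,\xi,\qquad\xi_0=\xi-\xi'(z)\,\xi_1.$$
Each of $\xi$ and $\xi_1$ is $e^{-x^2/2}$ times a polynomial of degree less than $2n$. The absolute values of its coefficients sum to at most $e^{1/2}2^{2n-1}\Pi^2\le4^n\Pi^2$. By Eq. (2), $\|x^ie^{-x^2/2}\|=\sqrt{i!}\le(2n)^n$ for $i<2n$, which gives the first two bounds. The third follows from $1+|\xi'(z)|\le2+2(n-1)/\delta\le2n/\delta$. ∎

We also need the trapezoidal rule. For a unit vector $\boldsymbol e$, the functional $f\mapsto\partial_{\boldsymbol e}^3f(\boldsymbol x)$ has squared norm 15, the sixth moment of a standard normal variable. Thus, for $f\in\mathcal H$,
$$\Big|f(\boldsymbol y+h\boldsymbol e)-f(\boldsymbol y)-\frac h2\big(\partial_{\boldsymbol e}f(\boldsymbol y)+\partial_{\boldsymbol e}f(\boldsymbol y+h\boldsymbol e)\big)\Big|\le\frac{\sqrt{15}}{12}h^3\|f\|.\tag{17}$$

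The next lemma constructs the points for part (a). They form close pairs, with spacings tuned so that many observations are only just informative enough to be required.

**Lemma 6.** *Let $b=16qd$, let $1\le n_p\le q^d$ be an integer, and let $0<\zeta\le b^{-36qd}$. There are $2n_p$ points in $[0,1/(4d)]^d$ for which $\tilde{\mathsf K}_\nabla$ is invertible and $\mathsf B=\zeta\tilde{\mathsf K}_\nabla^{-1}$ has the following properties.*

- *$\mathsf B_{aa}\le1$ for every function value, with equality for at least $n_p$ of them.*
- *$\mathsf B_{aa}\le1/d$ for every derivative.*

*Proof.* Choose distinct points $\boldsymbol y_1,\dots,\boldsymbol y_{n_p}$ from the grid $\{0,4/b,\dots,4(q-1)/b\}^d$. Pair each $\boldsymbol y_l$ with $\boldsymbol y_l+h_l\boldsymbol e_1$, where $0<h_l\le2/b$. All of the points lie in $[0,1/(4d)]^d$. A line parallel to $\boldsymbol e_1$ contains at most $2q$ of them, and points from different pairs are at least $2/b$ apart.

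*Step 1: cardinal functions.* Fix a point in pair $l$. In the first coordinate, apply Lemma 5 to the points on its line. Here $n\le2q$, $\delta=h_l$, and $\Pi\le b^{2q-2}/h_l$, so
$$\|\xi\|,\ \|\xi_1\|\le b^{6q-4}h_l^{-2},\qquad\|\xi_0\|\le b^{6q-3}h_l^{-3}.$$
In each other coordinate, apply Lemma 5 to the $q$ grid nodes. All three norms are then at most $b^{3q}$. We form products with one factor per coordinate:

- For the function value, use $\xi_0$ in every coordinate.
- For $\partial_1$, use $\xi_1$ in the first coordinate and $\xi_0$ in the others.
- For $\partial_j$ with $j\ge2$, use $\xi$ in the first coordinate, $\xi_1$ in the $j$-th, and $\xi_0$ in the others.

On any other grid line parallel to $\boldsymbol e_1$, one factor has a double zero, so the product and its gradient vanish. On the line through the fixed point, the conditions of Lemma 5 show that the product has the required values and derivatives.

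Every observation thus has a cardinal function. It follows that $\tilde{\mathsf K}_\nabla$ is invertible, and $(\tilde{\mathsf K}_\nabla^{-1})_{aa}$ is the smallest squared norm of a cardinal function for $a$. With $\Gamma=b^{6qd}\ge b^{6q+3q(d-1)}$, the observations in pair $l$ satisfy
$$h_l^{-6}\le(\tilde{\mathsf K}_\nabla^{-1})_{aa}\le\Gamma^2h_l^{-6}\quad\text{(values)},\qquad(\tilde{\mathsf K}_\nabla^{-1})_{aa}\le\Gamma^2b^{-8}h_l^{-4}\quad\text{(derivatives)}.\tag{18}$$
The lower bound is Eq. (17) applied to a cardinal function, for which the left-hand side equals one.

*Step 2: choice of the spacings.* Consider the box
$$\mathcal B=\big[\zeta^{1/6},\ \Gamma^{1/3}\zeta^{1/6}\big]^{n_p}.$$
Since $\zeta\le\Gamma^{-6}$, its upper endpoint is at most $\Gamma^{-2/3}\le2/b$, so Step 1 applies throughout $\mathcal B$.

Let $G_l(\boldsymbol h)$ be the larger of the two diagonal entries of $\tilde{\mathsf K}_\nabla^{-1}$ for the function values in pair $l$. It is continuous on $\mathcal B$. By Eq. (18), the map with components $h_l\,(\zeta G_l(\boldsymbol h))^{1/6}$ sends $\mathcal B$ into itself. Brouwer's fixed-point theorem gives $\boldsymbol h\in\mathcal B$ with $\zeta G_l(\boldsymbol h)=1$ for every $l$. This is the first property.

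For a derivative, Eq. (18) and $h_l\ge\zeta^{1/6}$ give $\mathsf B_{aa}\le\zeta^{1/3}\Gamma^2b^{-8}\le b^{-8}\le1/d$. ∎

**Proof of part (a).** Let $n_p=\min\{\lfloor n_x/2\rfloor,q^d\}$ and $\zeta=n_p/(10\kappa_{\max})$. Since $n_p\le b^{qd}$ and $\kappa_{\max}\ge b^{37qd}$, Lemma 6 applies. Suppose that an admissible method for these points has $\eta_{\rm eff}\le\zeta/2$.

By Eq. (15), all observations are retained and $\mathsf A\preceq\tilde{\mathsf K}_\nabla+\zeta\mathsf I$. Eq. (3) then gives
$$\mathsf D^{-1}\succeq\frac1{\kappa_{\max}}\big(\tilde{\mathsf K}_\nabla+\zeta\mathsf I\big)^{-1}=\frac1{\kappa_{\max}\zeta}\,\mathsf B(\mathsf I+\mathsf B)^{-1}.$$
The function $t^2/(1+t)$ is convex and nonnegative for $t\ge0$. Jensen's inequality, applied to the spectral decomposition of $\mathsf B$, yields
$$\operatorname{tr}(\mathsf D^{-1}\mathsf B)\ge\frac{\operatorname{tr}\big(\mathsf B^2(\mathsf I+\mathsf B)^{-1}\big)}{\kappa_{\max}\zeta}\ge\frac1{\kappa_{\max}\zeta}\sum_a\frac{\mathsf B_{aa}^2}{1+\mathsf B_{aa}}\ge\frac{n_p}{2\kappa_{\max}\zeta}=5.$$

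Now take $f(\boldsymbol x)=e^{-\|\boldsymbol x-\boldsymbol z\|^2/2}$ with $\boldsymbol z=-d^{-1/2}\boldsymbol1$, which has norm one. Every evaluation point has $\|\boldsymbol x-\boldsymbol z\|\le\frac54$ and $x_j-z_j\ge d^{-1/2}$. At these points
$$f^2\ge e^{-25/16}>\frac15,\qquad(\partial_jf)^2>\frac1{5d}\quad(j\ge1).$$
Hence $\mathsf B_{aa}<5\langle f,\phi_a\rangle^2$ for every $a$, and Eq. (16) gives $\operatorname{tr}(\mathsf D^{-1}\mathsf B)<5$. This is a contradiction, so $\eta_{\rm eff}>\zeta/2=n_p/(20\kappa_{\max})$. ∎

**Proof of part (b).** Use the points $\rho\boldsymbol e_1,\dots,\rho\boldsymbol e_{n_x}$ with $\rho^6=\min\{1,n_x/(3\kappa_{\max})\}$, and set $\zeta=2^{-20}\rho^6$.

For the point $\rho\boldsymbol e_i$, apply Lemma 5 in coordinate $i$ with the nodes $\rho$ and $0$. In the other coordinates, let the unit-norm functions $e^{-x^2/2}$ and $xe^{-x^2/2}$ play the roles of $\xi_0$ and $\xi_1$. Form the products from Step 1 with coordinate $i$ in place of the first. They are cardinal because every other point has $x_i=0$, and their norms are at most $2^{10}\rho^{-3}=\zeta^{-1/2}$. If $\eta_{\rm eff}\le\zeta/2$, then Eq. (15) shows that all nuggets are at most $\zeta$.

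Let $\boldsymbol c$ contain the coefficients of the functional in Eq. (17) for any two of the points, so that $h=\sqrt2\rho$. Then $\|\boldsymbol c\|^2=2+\rho^2\le3$ and
$$\boldsymbol c^\top\mathsf A\boldsymbol c\le\tfrac56\rho^6+3\zeta\le\rho^6.$$
The coefficients of the two function values are $\pm1$. Eq. (3) therefore gives $\mathsf D_{aa}\le\boldsymbol c^\top\mathsf D\boldsymbol c\le\kappa_{\max}\rho^6$ for every function value. Eq. (16) with $f=e^{-\|\boldsymbol x\|^2/2}$ now gives
$$1\ge\frac{n_xe^{-1}}{\kappa_{\max}\rho^6}\ge\frac3e,$$
which is false. Hence $\eta_{\rm eff}>\zeta/2$. ∎

### A.2 Proof for Theorem 3

In this section all constants depend only on $d$ and $\nu$. We use three standard properties of the Matérn kernel [13, 18].

- The space $\mathcal H$ is isometric to the real Hilbert space of functions $g\in L^2(\pi)$ with $g(-\boldsymbol\omega)=\overline{g(\boldsymbol\omega)}$. The element $\phi_{\boldsymbol x,j}$ corresponds to $\partial_je^{\mathrm i\boldsymbol\omega^\top\boldsymbol x}$, with the derivative taken in $\boldsymbol x$.
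- The norm of $\mathcal H$ is equivalent to the Sobolev norm of order $\nu+d/2$.
- The kernel and its derivatives up to second order decay exponentially.

Let $s=\lfloor\nu\rfloor$. In polar coordinates,
$$\int(1+\|\boldsymbol\omega\|^2)\min\{1,(h\|\boldsymbol\omega\|)^{2s}\}\,\mathrm d\pi\le C\int_0^\infty r^{1-2\nu}\min\{1,(hr)^{2s}\}\,\mathrm dr=C'h^{2\nu-2}.\tag{19}$$
The last integral converges because $s>\nu-1>0$. By continuity, we can also fix $\rho\in(0,1]$ such that $\langle\phi_{\boldsymbol x,j},\phi_{\boldsymbol y,j}\rangle\ge\frac12$ for all $j$ whenever $\boldsymbol x$ and $\boldsymbol y$ lie in a common cube of side $\rho$.

**Upper bound.** The bound that is linear in $n_x$ follows from Proposition 2(b) and Lemma 1(a). For the other bound, group the observations with a grid of cubes of side $\rho$, and let $\boldsymbol w$ be any iterate. For a point $\boldsymbol y$ of a cube and each $j$ we have $\langle\phi_{\boldsymbol y,j},J(\boldsymbol w)\phi_{\boldsymbol y,j}\rangle\le\kappa_{\max}$. The total weight in the cube is thus at most $4(d+1)\kappa_{\max}$.

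For $0<h\le1$, divide the cube into at most $Ch^{-d}$ subcubes of diameter at most $h$. If $\boldsymbol x$ lies in the subcube with centre $\boldsymbol y$, approximate $\phi_{\boldsymbol x,j}$ by the function that equals
$$\phi_{\boldsymbol y,j}(\boldsymbol\omega)\sum_{l=0}^{s-1}\frac{\big(\mathrm i\boldsymbol\omega^\top(\boldsymbol x-\boldsymbol y)\big)^l}{l!}$$
for $\|\boldsymbol\omega\|\le1/h$ and is zero otherwise. For each subcube, these functions span a space of bounded dimension. By Taylor's theorem, the squared error is at most the left-hand side of Eq. (19).

Lemma 2 now bounds the total leverage in the cube by $C(h^{-d}+\kappa_{\max}h^{2\nu-2})$. We choose $h=\kappa_{\max}^{-1/(d+2\nu-2)}$. Because of the exponential decay, Lemma 3 applies with a constant $R$. Therefore $\Lambda\le C\kappa_{\max}^{d/(d+2\nu-2)}$, and Proposition 2(c) gives the claim.

**Lower bound.** Let $c_0=(\rho/(2s+2))^d$, and suppose the integer $n_p$ satisfies $1\le n_p\le c_0h^{-d}$. Then $h\le1$, and $h\mathbb Z^d\cap[0,\rho]^d$ contains $n_p$ disjoint strings of $s+1$ consecutive points in the direction $\boldsymbol e_1$. We use these as the evaluation points.

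Fix a smooth function $\chi$ with compact support in the open unit ball that equals $x_1$ near the origin. The function $h\chi((\boldsymbol x-\boldsymbol x_i)/h)$ is cardinal for the observation $(i,1)$. Scaling in the Sobolev norm bounds its squared norm by $C_1h^{2-2\nu}$. Set $\zeta=h^{2\nu-2}/C_1$ and suppose that an admissible method has $\eta_{\rm eff}\le\zeta/2$. By Eq. (15), every observation $(i,1)$ is retained with a nugget of at most $\zeta$.

Let $\boldsymbol c$ contain the signed binomial coefficients of the $s$-th difference of $\partial_1f$ along one string. By Eq. (19),
$$\boldsymbol c^\top\mathsf A\boldsymbol c\le\int\omega_1^2\,|e^{\mathrm ih\omega_1}-1|^{2s}\,\mathrm d\pi+4^s\zeta\le C_2\zeta.$$
The first observation $a$ of the string has $|c_a|=1$, so Eq. (3) gives $\mathsf D_{aa}\le C_2\kappa_{\max}\zeta$. Eq. (16) with $f=\phi_{\boldsymbol0,1}$ then implies
$$n_p\le4C_2\kappa_{\max}\zeta.$$

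This fails if $h$ is chosen so that $\zeta=n_p/(5C_2\kappa_{\max})$. For this choice of $h$, the requirement $n_p\le c_0h^{-d}$ is equivalent to $n_p\le c_1\kappa_{\max}^{d/(d+2\nu-2)}$ for a constant $c_1>0$. We may therefore take
$$n_p=\min\left\{\left\lfloor\frac{n_x}{s+1}\right\rfloor,\ \left\lfloor c_1\kappa_{\max}^{d/(d+2\nu-2)}\right\rfloor\right\},$$
which is positive under the assumptions of the theorem. Every admissible method for these points has $\eta_{\rm eff}>n_p/(10C_2\kappa_{\max})$, as required. ∎

## References

1. Alaoui, A., Mahoney, M.W.: Fast randomized kernel ridge regression with statistical guarantees. In: Advances in Neural Information Processing Systems 28 (2015)
2. Camilleri, R., Jamieson, K., Katz-Samuels, J.: High-dimensional experimental design and kernel bandits. In: International Conference on Machine Learning (2021). arXiv:2105.05806
3. Cohen, M.B., Cousins, B., Lee, Y.T., Yang, X.: A near-optimal algorithm for approximating the John ellipsoid. In: Conference on Learning Theory (2019). arXiv:1905.11580
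4. Dalbey, K.: Efficient and robust gradient enhanced Kriging emulators. Tech. Rep. SAND2013-7022 (2013)
5. Janz, D., Akhavan, A., Tsybakov, A.B.: Maximum effective dimension and information gain. arXiv:2608.24450 (2026)
6. Kiefer, J., Wolfowitz, J.: The equivalence of two extremum problems. Canadian Journal of Mathematics 12, 363–366 (1960)
7. Laurent, L., Le Riche, R., Soulier, B., Boucard, P.A.: An overview of gradient-enhanced metamodels with applications. Archives of Computational Methods in Engineering 26, 61–106 (2019)
8. Marchildon, A.: GpFlash: Maximizing speed and minimizing memory for Gaussian process training and prediction. arXiv:2610.16861 (2026)
9. Marchildon, A.L., Zingg, D.W.: A non-intrusive solution to the ill-conditioning problem of the gradient-enhanced Gaussian covariance matrix for Gaussian processes. Journal of Scientific Computing 95, 65 (2023)
10. Marchildon, A.L., Zingg, D.W.: A solution to the ill-conditioning of gradient-enhanced covariance matrices for Gaussian processes. arXiv:2307.05855 (2023)
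11. Marchildon, A.L., Zingg, D.W.: Efficient gradient-enhanced Bayesian optimizer with comparisons to conjugate-gradient and quasi-Newton optimizers for unconstrained local optimization. arXiv:2504.09375 (2025)
12. Ranjan, P., Haynes, R., Karsten, R.: A computationally stable approach to Gaussian process interpolation of deterministic computer simulation data. Technometrics 53, 366–378 (2011)
13. Rasmussen, C.E., Williams, C.K.I.: Gaussian Processes for Machine Learning. MIT Press (2006)
14. Schaback, R.: Error estimates and condition numbers for radial basis function interpolation. Advances in Computational Mathematics 3, 251–264 (1995)
15. Steinwart, I., Hush, D., Scovel, C.: An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. IEEE Transactions on Information Theory 52, 4635–4643 (2006)
16. Terenin, A., Burt, D.R., Artemev, A., Flaxman, S., van der Wilk, M., Rasmussen, C.E., Ge, H.: Numerically stable sparse Gaussian processes via minimum separation using cover trees. Journal of Machine Learning Research 25 (2024)
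17. Titterington, D.M.: Algorithms for computing D-optimal designs on a finite design space. In: Conference on Information Sciences and Systems, Johns Hopkins University (1976)
18. Wendland, H.: Scattered Data Approximation. Cambridge University Press (2005)
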